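# The Trade-off between Master Problem Size and Number of Passes in Two-stage Stochastic Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many passes over $N$ scenarios are needed to solve a two-stage stochastic linear program when the master problems must stay small. For complete fixed recourse, a bounded first-stage set and a deterministic technology matrix, we give a randomized method that alternates scenario reduction with scenario aggregation. For any integer $K\ge2$ it reaches relative accuracy $\varepsilon$ in $4\lceil\log_K(2/\varepsilon)\rceil+1$ passes, whatever the dimensions. The number of scenarios or clusters in its master problems is polynomial in $K$, $\log(N/\varepsilon)$, the number of second-stage rows, and a parameter $J$ that is at most the squared number of dual vertices.

We also prove lower bounds for all randomized methods that exchange $S$ bits per pass, in parameter ranges specified below. The first shows that the order $\log(1/\varepsilon)/\log S$ is optimal, already for simple recourse. The second concerns $n$ first-stage variables, with $S$ and $1/\varepsilon$ suitable polynomials in $n$. It shows that $\Omega(n^{1/3})$ passes can be necessary if the technology matrix is random or $J$ is unrestricted.

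**Keywords:** Stochastic programming; scenario partitions; scenario reduction; communication complexity

## 1 Introduction

This paper deals with two-stage stochastic linear programs

$$f^*:=\min_{x\in X} f(x),\qquad f(x):=c^{\mathsf T}x+\sum_{i=1}^N p_i\,Q(x;\xi_i), \tag{1}$$

where $X\subset\mathbb R^n$ is a nonempty polytope, $N\ge2$, scenario $\xi_i=(h_i,T_i)$ has probability $p_i>0$, and

$$Q(x;\xi_i):=\min_{y\in\mathbb R^{n_2}_+}\{q^{\mathsf T}y\mid T_ix+Wy\ge h_i\}=\max_{\lambda\in D}\lambda^{\mathsf T}(h_i-T_ix). \tag{2}$$

We assume that $D:=\{\lambda\in\mathbb R^m_+\mid W^{\mathsf T}\lambda\le q\}$ is nonempty and bounded (complete recourse), and denote its vertex set by $E$. By simple recourse we mean $W=I$. Accuracy is measured against the scale

$$\Delta:=\max\{(\lambda-\lambda')^{\mathsf T}(h_i-T_ix)\mid \lambda,\lambda'\in D,\ x\in X,\ i\le N\}.$$

A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon\Delta$.

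For large $N$, the expensive operation in a decomposition method is a *pass*, in which every scenario is read and processed. The adaptive partition method of Song and Luedtke [19] saves passes by using a richer master problem, in which each cluster of scenarios is replaced by its average. Van Ackooij, de Oliveira and Song [20] combine this method with level decomposition and scenario reduction. They also prove, under a nondegeneracy assumption, that some partition with at most $|E|+\dim X$ clusters attains $f^*$.

That theorem does not say how quickly a small partition can be found. In the experiments of [20], the variants that solve each master problem fully need only three to seven iterations, but some of their partitions exceed thirty thousand clusters. Section 4.4 of [20] observes a trade-off between these two quantities. We ask what the best possible trade-off is, and whether the number of passes must grow with the dimension.

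The known upper bounds depend polynomially on $1/\varepsilon$ or grow with $n$. The level method has a bound of order $\varepsilon^{-2}$ [12], the center-of-gravity method uses $O(n\log(1/\varepsilon))$ passes [16], and the bound of [5] for adaptive partitions is exponential in $n$. For linear programs with $n$ variables and $N$ explicit constraints, an interior point method uses $\widetilde O(\sqrt n\log(1/\varepsilon))$ passes [13]. A variant of Clarkson's algorithm [4] uses $O(nr)$ passes and memory $N^{1/r}$ times a polynomial in $n$, $\log N$ and the length of the coefficients [2].

The lower bounds of [2, 3, 7] are proved in fixed dimension. Those of [1] for minimum cuts grow with the number of vertices, but only apply to memory smaller than its square. We know of no earlier lower bound that grows with $n$ when the memory is an arbitrary polynomial in $n$.

Our contributions are the following.

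- First, for a deterministic technology matrix, a randomized algorithm finds an $\varepsilon$-solution in $4\lceil\log_K(2/\varepsilon)\rceil+1$ passes (Theorem 3.1). One more pass gives a partition with at most $|E|+\dim X$ clusters whose bound is within $\varepsilon\Delta$ of $f^*$. The master problems have size polynomial in $K$ and in a parameter $J$. One can always take $J\le|E|^2$, and $J\le2m$ for simple recourse.

- Second, every method that exchanges $S\ge\max\{100,\log(1/\varepsilon)\}$ bits per pass needs $\Omega(\min\{\log(1/\varepsilon),n\log N\}/\log S)-1$ passes when $n\ge2$ and $N\ge S^{48}$ (Theorem 4.1). This holds for simple recourse with a deterministic technology matrix, and it matches our algorithm in the range of Corollary 4.1. It also shows that the factor $n$ in the pass bound of [2] is necessary.

- Third, neither a deterministic technology matrix nor the dependence on $J$ can be dispensed with. Without either one, $\Omega(n^{1/3})$ passes can be necessary when $n\le S\le n^{O(1)}$ and $\varepsilon=S^{-16}$ (Theorem 4.2). With a random technology matrix this happens even for $|E|=2$.

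We borrow conformal decompositions from [18], merged summaries from [14], sensitivity sampling from [11], and pointer chasing from [17]. Sensitivities are bounded through finitely many directions in [9], for submodular hypergraphs. Repeated sparsification of a residual problem is used in [8] for $\ell_p$ regression with $p>1$. Polyhedral functions lack the curvature used there, and our aggregation step takes its place.

Section 2 develops the approximations of the recourse function. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Logarithms written $\log$ are to base 2.

## 2 Partitions, sampling and approximations of the recourse function

In Sections 2 and 3 we assume that $T_i=T$ for all $i$. We also assume that $D$ is not a single point, since otherwise $f$ is affine. We write $\sigma(t):=\max_{\lambda\in D}\lambda^{\mathsf T}t$.

### 2.1 Directions in the dual feasible set

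**Definition 2.1** *A finite set $G\subset\mathbb R^m\setminus\{0\}$ is a transfer set for $D$ if for all $\lambda,\lambda'\in D$ there is $\beta\in\mathbb R^G_+$ such that*

$$\lambda'=\lambda+\sum_{g\in G}\beta_g\,g\qquad\text{and}\qquad\lambda+\sum_{g\in G}\theta_g\beta_g\,g\in D\quad\forall\,\theta\in[0,1]^G. \tag{3}$$

**Lemma 2.1** *The polytope $D$ has a transfer set of size at most $|E|^2$, and one of size at most $2\binom{m+n_2}{m-1}$. For simple recourse it has one of size $2m$.*

*Proof.* For the first claim, take the differences of distinct vertices. Write $\lambda=\sum_e a_ee$ and $\lambda'=\sum_{e}a'_{e}e$ as convex combinations of vertices, and give weight $a_ea'_{e'}$ to $e'-e$. Every point in (3) is then a convex combination of points on segments $[e,e']$.

For the second claim we follow [18]. Write $D=\{\lambda\mid A\lambda\le b\}$, where $A$ has $m+n_2$ rows and rank $m$. Consider the cone of vectors $g$ such that each entry of $Ag$ is zero or has the sign of the corresponding entry of $A(\lambda'-\lambda)$. This cone is pointed, and each extreme ray is orthogonal to $m-1$ independent rows of $A$. Decompose $\lambda'-\lambda$ along these rays. At any point in (3), each row of $A$ takes a value between its values at $\lambda$ and $\lambda'$.

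For simple recourse $D$ is a box, and the signed unit vectors suffice. □

Fix a transfer set $G$, and let

$$\alpha(\lambda,g):=\max\{\alpha\ge0\mid\lambda+\alpha g\in D\}.$$

Any $\beta$ in (3) satisfies $\beta_g\le\alpha(\lambda,g)$. We discard the directions for which $\alpha(\cdot,g)$ vanishes on $D$, and scale the others so that $\max_{\lambda\in D}\alpha(\lambda,g)=1$. Put $J:=|G|\ge2$. Each $g$ is now a difference of two points of $D$, so

$$|g^{\mathsf T}(h_i-Tx)|\le\Delta\qquad\forall\,x\in X,\ i\le N. \tag{4}$$

Condition (3) is linear in $\beta$: an inequality $a^{\mathsf T}\lambda\le b$ of $D$ becomes $a^{\mathsf T}\lambda+\sum_g\beta_g(a^{\mathsf T}g)_+\le b$. We denote the lexicographically smallest solution by $\beta(\lambda,\lambda')$.

**Lemma 2.2** *For $\lambda\in D$ and $t\in\mathbb R^m$,*

$$\max_{g\in G}\alpha(\lambda,g)(g^{\mathsf T}t)_+\ \le\ \sigma(t)-\lambda^{\mathsf T}t\ \le\ \sum_{g\in G}\alpha(\lambda,g)(g^{\mathsf T}t)_+. \tag{5}$$

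*If no $g^{\mathsf T}t$ is zero, the maximizer defining $\sigma(t)$ is unique and depends only on the signs of the numbers $g^{\mathsf T}t$.*

*Proof.* The left inequality holds because $\lambda$ and $\lambda+\alpha(\lambda,g)g$ belong to $D$. The right one follows from (3) with $\lambda'$ a maximizer. By (5), $\lambda$ is a maximizer exactly when $\alpha(\lambda,g)=0$ for all $g$ with $g^{\mathsf T}t>0$. This condition involves only signs.

Suppose that no $g^{\mathsf T}t$ is zero and that $\lambda,\lambda'$ are maximizers. Then $\beta_g(\lambda,\lambda')>0$ implies $g^{\mathsf T}t<0$. Since $\sum_g\beta_gg^{\mathsf T}t=0$, we get $\beta=0$. □

### 2.2 Aggregating scenarios along one direction

Fix $\varepsilon_0\in(0,1)$, and put $\mu:=\varepsilon_0/N$ and $\Lambda:=1+\ln(2/\mu)$.

**Lemma 2.3** *Let $\tau_1,\dots,\tau_N\in\mathbb R$, and let $a_1,\dots,a_N$ be nonnegative multiples of $\mu$ with sum at most 2. Put $A(s):=\sum_{i:\tau_i\ge s}a_i$, and let $\eta\in(0,1]$.*

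*(i) One pass, storing $O(\eta^{-1}\Lambda\log^2N)$ numbers, yields a nonincreasing left-continuous step function $\check A$ with $O(\eta^{-1}\Lambda\log N)$ jumps such that $A/(1+\eta)\le\check A\le A$.*

*(ii) Let $u_1>\dots>u_r$ be its jump points, $u_0=\infty$ and $u_{r+1}=-\infty$. The clusters $P_j:=\{i\mid u_j\le\tau_i<u_{j-1}\}$ satisfy*

$$\sum_j\Big(\sum_{i\in P_j}a_i(\tau_i-s)\Big)_+\ \ge\ \frac1{1+\eta}\sum_ia_i(\tau_i-s)_+\qquad\forall\,s\in\mathbb R.$$

*Proof.* Place the functions $s\mapsto a_i\mathbf 1[\tau_i\ge s]$ at the leaves of a binary tree of depth $d=\lceil\log N\rceil$. At each inner node, add the functions of the children and round each positive value down to an integer power of $1+\eta/(2d)$. The total loss is a factor of at most $e^{\eta/2}\le1+\eta$. Positive values stay in $[\mu/2,2]$, so each function has $O(\Lambda d/\eta)$ jumps. Evaluating the tree from left to right requires $O(d)$ functions at a time. This proves (i).

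The left side in (ii) is at least

$$\sum_{j\le r}(u_j-s)_+\sum_{i\in P_j}a_i=\int_s^\infty\sum_{1\le j\le r:\,u_j\ge u}\ \sum_{i\in P_j}a_i\ du.$$

If $u_j$ is the smallest jump point with $u_j\ge u$, the integrand equals $A(u_j)\ge\check A(u_j)=\check A(u)$. If there is no such point, then $\check A(u)=0$. Part (ii) now follows from $\int_s^\infty A(u)\,du=\sum_ia_i(\tau_i-s)_+$. □

### 2.3 Scenario reduction relative to a cut

Any multipliers $\lambda_1,\dots,\lambda_N\in D$ define a valid cut and a lower bound,

$$\ell(x):=c^{\mathsf T}x+\sum_ip_i\lambda_i^{\mathsf T}(h_i-Tx),\qquad f_{\rm low}:=\min_{x\in X}\ell(x)\le f^*. \tag{6}$$

We have $f(x)=\ell(x)+B(Tx)$, where

$$B(z):=\sum_ip_ib_i(z),\qquad b_i(z):=\sigma(h_i-z)-\lambda_i^{\mathsf T}(h_i-z)\ge0.$$

We keep $\ell$ exactly and reduce only the remainder $B$. Write

$$\alpha_{ig}:=\alpha(\lambda_i,g),\qquad\tau_{ig}:=g^{\mathsf T}h_i,\qquad r_{ig}(z):=(\tau_{ig}-g^{\mathsf T}z)_+.$$

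Let $w_{ig}$ be the smallest multiple of $\mu$ strictly larger than $p_i\alpha_{ig}$, and put $A_g(s):=\sum_{i:\tau_{ig}\ge s}w_{ig}$. Lemma 2.3(i) gives $\check A_g$ with $A_g/2\le\check A_g\le A_g$. For a parameter $M\ge1$, define

$$\omega_i:=\sum_{g\in G}\frac{w_{ig}}{\check A_g(\tau_{ig})},\qquad\pi_i:=\min\{1,M\omega_i\},\qquad\tilde p_i:=\frac{p_i}{\pi_i}. \tag{7}$$

Include each scenario $i$ in a set $I$ independently with probability $\pi_i$, and put $\tilde B:=\sum_{i\in I}\tilde p_ib_i$.

To break ties, let $\lambda(t;d)$ denote the vertex of $D$ that lexicographically maximizes $\lambda^{\mathsf T}t$, then $\lambda^{\mathsf T}d$, and then the coordinates of $\lambda$.

**Lemma 2.4** *Let $\eta\in(0,1]$ and $H:=2(NJ+m)$. With probability at least $1-5H^{m+1}e^{-\eta^2M/3}$, all of the following hold.*

*(i) $|I|\le4MJ\Lambda$.*

*(ii) $|\tilde B(z)-B(z)|\le\eta\,(B(z)+\varepsilon_0\Delta)$ for all $z\in TX$.*

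*(iii) For all $\hat z,d,z\in\mathbb R^m$ and $g\in G$, the numbers $\beta_{ig}:=\beta_g(\lambda_i,\lambda(h_i-\hat z;d))$ satisfy*

$$\sum_{i\in I}\tilde p_i\beta_{ig}\,r_{ig}(z)\le\sum_{i=1}^N(p_i\beta_{ig}+\eta w_{ig})\,r_{ig}(z).$$

*Proof.* For fixed $g$, order the scenarios by decreasing $\tau_{ig}$. Then $A_g(\tau_{ig})$ is at least the partial sum of the $w_{jg}$ up to $i$. These partial sums lie in $[\mu,2]$, so comparison with $\int du/u$ gives $\sum_iw_{ig}/A_g(\tau_{ig})\le\Lambda$. Hence $\sum_i\pi_i\le2MJ\Lambda$. By Chernoff's bound, (i) fails with probability at most $e^{-2MJ\Lambda/3}\le e^{-\eta^2M/3}$.

Next, suppose that $0\le y_i\le\omega_iY$ and $\sum_iy_i\le Y$. In $\sum_{i\in I}y_i/\pi_i$, the terms with $\pi_i=1$ are deterministic. The others are at most $Y/M$ and have total variance at most $Y^2/M$. Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_{i\in I}y_i/\pi_i-\sum_iy_i\Big|>\eta Y\Big)\le2e^{-\eta^2M/3}. \tag{8}$$

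For (ii), intersect a box containing $TX$ with the $J$ halfspaces $g^{\mathsf T}z\ge\max_i\tau_{ig}-\Delta$. By (4), the resulting polytope $Z$ contains $TX$. For $z\in Z$, the left inequality in (5) gives

$$A_g(\tau_{ig})\,r_{ig}(z)\le\sum_jw_{jg}r_{jg}(z)\le B(z)+\varepsilon_0\Delta.$$

The right inequality in (5) then gives

$$p_ib_i(z)\le\sum_gw_{ig}r_{ig}(z)\le\omega_i\,(B(z)+\varepsilon_0\Delta).$$

Thus (8) applies at each $z\in Z$, with $Y=B(z)+\varepsilon_0\Delta$. By Lemma 2.2 and continuity, the $NJ$ hyperplanes $g^{\mathsf T}z=\tau_{ig}$ divide $Z$ into polytopes on which all $b_i$ are affine. These polytopes have at most $H^m$ vertices in total. If the inequality in (ii) holds at those vertices, it holds on $Z$.

For (iii), let $e_1,\dots,e_m$ be the unit vectors. For small $t>0$, the point $z_t:=\hat z-td-\sum_jt^{j+1}e_j$ lies on none of the $NJ$ hyperplanes, and $\lambda(h_i-\hat z;d)$ is optimal for $h_i-z_t$ for every $i$. By Lemma 2.2, the array $(\beta_{ig})$ is therefore determined by a cell of the arrangement. So at most $(NJ+1)^m$ arrays occur.

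For each array, each $g$ and each threshold $s\in\{\tau_{1g},\dots,\tau_{Ng}\}$, apply (8) with $y_i=p_i\beta_{ig}\mathbf 1[\tau_{ig}\ge s]$ and $Y=A_g(s)$. This is allowed because, for $\tau_{ig}\ge s$,

$$p_i\beta_{ig}\le w_{ig}\le\omega_iA_g(\tau_{ig})\le\omega_iA_g(s).$$

Outside these at most $H^{m+1}$ bad events, we have for every real $s$

$$\sum_{i\in I:\,\tau_{ig}\ge s}\tilde p_i\beta_{ig}\le\sum_{i:\,\tau_{ig}\ge s}(p_i\beta_{ig}+\eta w_{ig}).$$

Integration over $s\ge g^{\mathsf T}z$ yields (iii). A union bound finishes the proof. □

### 2.4 From multipliers to a small partition

For a partition $\mathcal P$, the master problem of [19, 20] has value

$$f_{\mathcal P}:=\min_{x\in X}\ c^{\mathsf T}x+\sum_{P\in\mathcal P}\sigma\Big(\sum_{i\in P}p_i(h_i-Tx)\Big)\le f^*.$$

The next lemma is a one-pass form of the argument in [20, Theorem 2.1].

**Lemma 2.5** *Given multipliers $\lambda_i\in D$, one pass that holds at most $\dim X+1$ scenarios at a time labels the scenarios with a partition $\mathcal P$ such that $|\mathcal P|\le|E|+\dim X$ and $f_{\mathcal P}\ge f_{\rm low}$.*

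*Proof.* Fix $x^0\in X$. Add each arriving scenario to a buffer. Reoptimize the multipliers in the buffer so as to maximize $\ell(x^0)$, keeping the slope of $\ell$ along $X$ fixed. This does not decrease $\ell$ anywhere on $X$.

The feasible set of this linear program is a product of copies of $D$ cut by $\dim X$ equations. A vertex solution thus lies in a face of the product of dimension at most $\dim X$. So at most $\dim X$ of its multipliers are outside $E$. Move every other scenario from the buffer to the cluster labelled by its vertex.

At the end, make the scenarios left in the buffer singletons. The multipliers are now constant on each cluster, so the objective defining $f_{\mathcal P}$ is at least $\ell$. □

## 3 An algorithm alternating scenario reduction and adaptive partitions

### 3.1 Ingredients of the method: two master problems

Let $\delta:=f^*-f_{\rm low}$. At an optimal solution the remainder $B$ is at most $\delta$. By Lemma 2.4, the *reduced master problem*

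$$\tilde f:=\min_{x\in X}\ \ell(x)+\tilde B(Tx) \tag{9}$$

therefore has an error of only about $\eta\delta$. To repeat this gain, we need better multipliers for all scenarios, including those outside $I$.

Let $\hat x$ solve (9), and let $D_i$ be the face of $D$ that is optimal for $h_i-T\hat x$. The optimality conditions for (9) involve the multipliers only through their weighted sum, a point of the polytope $\sum_{i\in I}\tilde p_iD_i$. Write this point as a convex combination of $m+1$ vertices, with weights $\nu_0,\dots,\nu_m$, and let $d_l$ expose the $l$-th vertex. That vertex equals $\sum_{i\in I}\tilde p_i\lambda(h_i-T\hat x;d_l)$. For every scenario define

$$\beta_{ig}:=\sum_{l=0}^m\nu_l\,\beta_g\big(\lambda_i,\lambda(h_i-T\hat x;d_l)\big). \tag{10}$$

The optimality conditions then read

$$\min_{x\in X}\ \ell(x)+R(Tx)=\tilde f,\qquad R(z):=\sum_{g\in G}\sum_{i\in I}\tilde p_i\beta_{ig}(\tau_{ig}-g^{\mathsf T}z). \tag{11}$$

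Applying the moves (10) directly to all scenarios would give a cut with a slightly wrong slope, which can ruin its minimum over $X$. We instead enlarge the moves a little and let a second master problem choose how much of each to use. Let

$$a_{ig}:=\frac{p_i(\beta_{ig}+\eta\alpha_{ig})}{1+J\eta},\quad\text{rounded down to a multiple of }\mu. \tag{12}$$

Note that $\sum_ia_{ig}\le1$. For each $g$, let $\mathcal P_g$ be the partition that Lemma 2.3 gives for $(\tau_{ig},a_{ig})_i$ and accuracy $\eta$. The *partition-based master problem* is

$$\bar f:=\min_{x\in X}\ \ell(x)+\bar B(Tx),\qquad\bar B(z):=\sum_{g\in G}\sum_{P\in\mathcal P_g}\Big(\sum_{i\in P}a_{ig}(\tau_{ig}-g^{\mathsf T}z)\Big)_+. \tag{13}$$

It uses one partition per dual direction and never forms their common refinement. Separate partitions per first-stage coordinate appear, for a different purpose, in [10]. By linear programming duality, there are $\theta_{gP}\in[0,1]$ such that replacing each term $(\cdot)_+$ in (13) by $\theta_{gP}\,(\cdot)$ leaves the minimum unchanged.

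### 3.2 The algorithm and its convergence

**Algorithm 1** ALTERNATING REDUCTION AND AGGREGATION

**Step 0 (initialization; one pass).** *Given an integer $K\ge2$ and $\varepsilon\in(0,1)$, set*

$$\eta=\frac1{(J+2)K},\quad\varepsilon_0=\frac{\varepsilon}{16J},\quad k^*=\lceil\log_K(2/\varepsilon)\rceil,\quad M=\lceil3\eta^{-2}\ln(500k^*H^{m+1})\rceil.$$

*Set all $\lambda_i$ equal to one vertex $\lambda^0$ of $D$, and compute $\ell$.*

**Step 1 (scenario reduction; two passes).** *Compute the functions $\check A_g$. Then draw $I$ according to (7), keeping at most $4MJ\Lambda$ scenarios.*

**Step 2 (reduced master).** *Solve (9), and obtain $\hat x$ and $(\nu_l,d_l)_{l=0}^m$.*

**Step 3 (new partitions; two passes).** *Compute the jump points that define the partitions $\mathcal P_g$. Then compute $\sum_{i\in P}a_{ig}$ and $\sum_{i\in P}a_{ig}\tau_{ig}$ for each cluster.*

**Step 4 (partition-based master).** *Solve (13), and round each $\theta_{gP}$ down to a multiple of $\varepsilon_0$.*

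**Step 5 (multiplier update).** *With $P_g(i)$ the cluster of $\mathcal P_g$ containing $i$, set*

$$\lambda_i\leftarrow\lambda_i+p_i^{-1}\sum_g\theta_{gP_g(i)}\,a_{ig}\,g.$$

*Update $\ell$ from the cluster sums. After $k^*$ iterations, return $\hat x$ and $f_{\rm low}$. Otherwise go to Step 1.*

The multipliers need not be stored. It suffices to retain $T\hat x$, $(\nu_l,d_l)$, the jump points and $\theta$ from each iteration. When scenario $i$ is read, $\lambda_i$ is recomputed by replaying the updates.

**Proposition 3.1** *Step 5 always keeps $\lambda_i\in D$. Let $\delta$ and $\delta^+$ be the values of $f^*-f_{\rm low}$ before and after an iteration. If the conclusions of Lemma 2.4 hold in that iteration, then*

$$\max\{\delta^+,\ f(\hat x)-f^*\}\le\delta/K+\varepsilon\Delta/4.$$

*Proof.* For some $\theta'\in[0,1]^G$, the new multiplier of scenario $i$ equals

$$\frac1{1+J\eta}\Big[\Big(\lambda_i+\sum_g\theta'_g\beta_{ig}g\Big)+\eta\sum_g\big(\lambda_i+\theta'_g\alpha_{ig}g\big)\Big].$$

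By (3) and (10), this is a convex combination of points of $D$.

Let $x^*$ solve (1). We have $B(Tx^*)=f^*-\ell(x^*)\le\delta$, and $\ell+(1-\eta)B\circ T=(1-\eta)f+\eta\ell$. Lemma 2.4(ii), used at $T\hat x$ and at $Tx^*$, gives

$$(1-\eta)f(\hat x)+\eta(f^*-\delta)-\eta\varepsilon_0\Delta\ \le\ \tilde f\ \le\ f^*+\eta(\delta+\varepsilon_0\Delta). \tag{14}$$

Hence $f(\hat x)-f^*\le\frac{2\eta}{1-\eta}(\delta+\varepsilon_0\Delta)\le(\delta+\varepsilon_0\Delta)/K$, which proves the claim about $\hat x$. From (14) we also get $\tilde f\ge f^*-\eta\delta-\varepsilon_0\Delta$.

Now let $z\in TX$. Average Lemma 2.4(iii) over $d_0,\dots,d_m$ with weights $\nu_l$, taking $\hat z=T\hat x$. With (12) and (4), this gives

$$\frac{R(z)}{1+J\eta}\le\sum_{g,i}\frac{p_i\beta_{ig}+\eta w_{ig}}{1+J\eta}\,r_{ig}(z)\le\sum_{g,i}(a_{ig}+2\mu)\,r_{ig}(z)\le\sum_{g,i}a_{ig}r_{ig}(z)+2J\varepsilon_0\Delta.$$

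Put $\rho:=1/((1+\eta)(1+J\eta))$. Lemma 2.3(ii) yields $\bar B(z)\ge\rho R(z)-2J\varepsilon_0\Delta$. Therefore, by (11),

$$\bar f\ge(1-\rho)(f^*-\delta)+\rho\tilde f-2J\varepsilon_0\Delta.$$

Without the rounding in Step 4, the new cut would have minimum $\bar f$. By (4) and $\sum_ia_{ig}\le1$, rounding changes the cut by at most $J\varepsilon_0\Delta$ on $X$. Since $1-\rho\le(J+1)\eta$, we conclude that

$$\delta^+\le(J+2)\eta\delta+4J\varepsilon_0\Delta=\delta/K+\varepsilon\Delta/4.\qquad\square$$

**Theorem 3.1** *Assume that $X$ and $D$ are polytopes, that $T_i=T$ for all $i$, and that a transfer set of size $J$ is given. Put $\Gamma:=\log(NJm/\varepsilon)$.*

*(i) Algorithm 1 makes $4\lceil\log_K(2/\varepsilon)\rceil+1$ passes. Problem (9) has $O(mJ^3K^2\Gamma^2)$ scenarios, and problem (13) has $O(J^2K\Gamma^2)$ clusters.*

*(ii) The bound $f_{\rm low}\le f^*$ always holds. With probability at least $0.99$, $\hat x$ is an $\varepsilon$-solution and $f_{\rm low}\ge f^*-\varepsilon\Delta$.*

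*(iii) One further pass gives a partition $\mathcal P$ with at most $|E|+\dim X$ clusters and $f_{\mathcal P}\ge f_{\rm low}$.*

*Proof.* Part (i) follows from Step 0, the limit in Step 1 and Lemma 2.3.

Conditionally on the past, the conclusions of Lemma 2.4 fail in a given iteration with probability at most $1/(100k^*)$. Suppose that they never fail. Initially $f-\ell\le\Delta$ on $X$, so $\delta\le\Delta$. By Proposition 3.1 and $K\ge2$, both errors after iteration $k$ are at most $K^{-k}\Delta+\varepsilon\Delta/2$. For $k=k^*$ this proves (ii).

Part (iii) is Lemma 2.5. □

For comparison with the lower bounds, we also count bits.

**Corollary 3.1** *In Theorem 3.1, suppose that the data are rational and written over a common denominator. Let $L$ bound the encoding length of $(X,c,W,q,T,G)$ and of each single scenario. There is an absolute constant $C$ such that, for $S\ge(2L\log(N/\varepsilon))^C$, an $\varepsilon$-solution is found with probability at least $0.99$ using $S$ bits of memory and $O(1+\log(1/\varepsilon)/\log S)$ passes.*

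*Proof.* We may take $\varepsilon$ to be a power of $1/2$. At all times, $p_i(\lambda_i-\lambda^0)$ is a combination of the vectors $g$ whose coefficients are multiples of $\varepsilon_0\mu$ in $[0,k^*]$. Thus the multipliers, the cut and the cluster sums have encoding length polynomial in $L$ and $\log(N/\varepsilon)$, uniformly over the iterations.

All other quantities come from these by Lemma 2.3, formula (7), linear programming, and the polynomial-time vertex decomposition and facet computations of [6, Section 6.5]. The memory is therefore at most $(KL\log(N/\varepsilon))^{C'}$ for an absolute constant $C'$. Take $C=2C'$ and $K=\lfloor S^{1/C}\rfloor$. □

## 4 Lower bounds on the number of passes

Auxiliary symbols in this section are independent of those in Sections 2 and 3.

### 4.1 The model

The scenario list is split between two workers. Both know the deterministic data, share random bits, and have unlimited memory and computing power. In a *round*, the first worker sends at most $S$ bits and the second replies with at most $S$ bits. At the end, one designated worker must output an $\varepsilon$-solution with probability at least $2/3$. We call this an *$S$-bit method*.

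An algorithm with $S$ bits of memory is an $S$-bit method with one round per pass. The model also allows a label or a multiplier to be stored for every scenario. For example, splitting clusters according to identical dual solutions takes one round, in which each worker reports the name and its partial sums for every new cluster. Then $S$ is the number of clusters times the length of one such report. Master problems and coarse cuts cost nothing.

We reduce from pointer chasing. Let $S\ge100$, $k\le S$ and $V:=2S^5$. Let $F_1,\dots,F_k$ be independent uniformly random maps from $\{0,\dots,V-1\}$ to itself. The first worker holds those with odd index, and the second holds the others. Put $v_0=0$ and $v_t=F_t(v_{t-1})$. The following is a form of the theorem of Nisan and Wigderson [17], proved here for completeness.

**Lemma 4.1** *An $S$-bit exchange after which a designated worker knows the parity of $v_k$ with probability at least $2/3$ has at least $k/2-1$ rounds.*

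*Proof.* Suppose that it has fewer. Fix the random bits, and let the worker announce its guess. After adding empty messages, we have messages $M_1,\dots,M_k$ that determine the guess, where $M_t$ is sent by the worker who does not hold $F_t$.

Let $Y_t:=(M_1,v_1,\dots,v_{t-1},M_t)$. Each entry is a function of the earlier entries and one worker's input. The two inputs are therefore independent given $Y_t$. The entropy of $Y_t$ is at most $k(S+1+\log V)\le2S^2$.

Let $\delta_t$ be the expected total variation distance between the law of $v_t$ given $Y_t$ and the uniform law. Then $\delta_1=0$. Let $e(Y_t,u)$ be the distance to uniform of the law of $F_{t+1}(u)$ given $Y_t$. Given $Y_t$, both $v_t$ and $M_{t+1}$ are determined by the holder of $F_t$, so they are jointly independent of $F_{t+1}$. Consequently

$$\delta_{t+1}=\mathbb E\,e(Y_t,v_t)\le\delta_t+\frac1V\sum_u\mathbb E\,e(Y_t,u).$$

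The values $F_{t+1}(u)$ are independent, so their mutual informations with $Y_t$ sum to at most $2S^2$. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{2S^2/V}=S^{-3/2}$. Hence $\delta_k\le S^{-1/2}\le0.1$, and the guess is correct with probability at most $0.6$. □

### 4.2 Optimality of the trade-off

**Theorem 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $\varepsilon\in(0,1)$, $S\ge\max\{100,\log(1/\varepsilon)\}$ and $N\ge S^{48}$. Consider problems with simple recourse, a deterministic technology matrix, and at most $n$ first-stage variables, $2n$ second-stage rows and $N$ equiprobable scenarios. Every $S$-bit method for this class needs at least*

$$c_0\,\frac{\min\{\log(1/\varepsilon),\ n\log N\}}{\log S}-1$$

*rounds.*

*Proof.* We build $\kappa$ blocks of two variables, each of which performs $r$ pointer steps, so that $k=\kappa r$. The encoding within a block is in the spirit of the nested constructions in [2, 3]. The blocks are then chained.

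*Encoding $r$ steps in one variable.* Put $R:=5V$ and $U:=R^{r+1}$. For $d\in\{0,\dots,V-1\}^{r+1}$, let $\langle d\rangle:=\sum_{s=0}^rd_sR^{r-s}$. For block $j\le\kappa$ and worker $w\in\{1,2\}$, define

$$\gamma_j^w(d):=\langle d\rangle-4\sum_sF_{(j-1)r+s}(d_{s-1})\,R^{r-s},$$

where the sum runs over those $s\in\{1,\dots,r\}$ for which worker $w$ holds the map. These are integers in $[-U,U]$.

They increase with $\langle d\rangle$. Indeed, suppose that $d$ and $d'$ first differ at position $s_0$, with $d'_{s_0}>d_{s_0}$. The subtracted terms with $s\le s_0$ agree, so

$$\gamma_j^w(d')-\gamma_j^w(d)\ge R^{r-s_0}-5(V-1)\sum_{s>s_0}R^{r-s}>0.$$

Let $\psi_j^w:\mathbb R\to\mathbb R$ be continuous with slope $\gamma_j^w(d)$ between $\langle d\rangle$ and the next such point, the first and last slopes being extended to infinity. This function is convex, is known to worker $w$, and satisfies $\gamma_j^w(d)\in\partial\psi_j^w(\langle d\rangle)$.

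Let $\chi$ interpolate $t^2$ linearly between the integers, so that $\partial\chi(t)=2t+[-1,1]$ for integer $t$. The variables are $x=(u_1,y_1,\dots,u_\kappa,y_\kappa)\in X:=[0,U]^{2\kappa}$. With $u_0=y_0=0$, define

$$\begin{aligned}\Phi_{2j-1}(x)&:=\chi\big(u_j-2R^r(u_{j-1}-Ry_{j-1})\big)+\psi_j^1(u_j)+\psi_j^2(u_j),\\ \Phi_{2j}(x)&:=\chi(y_j-u_j)+(R-1)\big(\chi(y_j)+y_j\big).\end{aligned}$$

Let $x^*$ be the integer point with $u_j^*=\langle v_{(j-1)r},\dots,v_{jr}\rangle$ and $u_j^*-Ry_j^*=v_{jr}$. At $x^*$, the subdifferential of $\Phi_{2j-1}$ in $u_j$ contains

$$4u_j^*-4R^rv_{(j-1)r}-4\sum_{s=1}^rv_{(j-1)r+s}R^{r-s}+[-1,1]=[-1,1].$$

The subdifferential of $\Phi_{2j}$ in $y_j$ is $[-2v_{jr}-1,\ 2R-1-2v_{jr}]$, which also contains $[-1,1]$.

*Chaining the blocks.* On $X$, all arguments of the univariate functions lie in $[-3U^2,3U^2]$. Apart from $x_t$, the function $\Phi_t$ depends only on $x_{t-1}$ and $x_{t-2}$, with Lipschitz constant at most $2U(6U^2+1)\le U^4$ in each. With $e_t:=|x_t-x_t^*|$ and $e_0=e_{-1}=0$, it follows that

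$$\Phi_t(x)-\Phi_t(x^*)\ge e_t-U^4(e_{t-1}+e_{t-2}).$$

Put $\vartheta:=1/(4U^4)$ and $\Phi:=\sum_{t=1}^{2\kappa}\vartheta^t\Phi_t$. Summing gives

$$\Phi(x)-\Phi(x^*)\ge\tfrac12\sum_t\vartheta^te_t\qquad\forall\,x\in X. \tag{15}$$

*Realization by scenarios.* Each $\Phi_t$ involves two linear forms. Make each form a row of $T$, with recourse cost $\vartheta^t$. In the row of the form $u_j$, worker $w$ is responsible for $\psi_j^w$. In every other row, the first worker takes the whole function and the second takes zero.

On $[-3U^2,3U^2]$, each of these functions is convex, with integer breakpoints and integer slopes in $[-U^3,U^3]$. Up to a constant it can thus be written as

$$U^3t+\sum_{i=1}^{2U^3}(h_i-t)_+.$$

To do so, place as many $h_i$ at each breakpoint as the slope increases there. At the right endpoint place $U^3$ minus the last slope of them, and place the rest at the left endpoint.

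Doing this row by row gives each worker $2U^3$ scenarios. With $c=\frac12T^{\mathsf T}q$, we obtain $4U^3f=\Phi+\text{constant}$ on $X$. The deterministic data do not depend on the maps $F_t$, and $\Delta\le6U^2\cdot4\vartheta\le1$.

If $\varepsilon\le U^{-14\kappa}$, then by (15) every $\varepsilon$-solution satisfies

$$|u_\kappa-u_\kappa^*|\le8U^3(4U^4)^{2\kappa}\varepsilon<\tfrac12.$$

It therefore reveals $v_k=u_\kappa^*\bmod R$.

*Choice of parameters.* Since $U\le S^{12r}$, it suffices that $2\kappa\le n$, $S^{48r}\le N$ and $S^{168\kappa r}\le1/\varepsilon$. Let

$$r_1:=\Big\lfloor\frac{\log(1/\varepsilon)}{168\log S}\Big\rfloor,\qquad r_2:=\Big\lfloor\frac{\log N}{48\log S}\Big\rfloor\ge1.$$

If $r_1=0$, the claim is trivial for $c_0\le1/168$. Otherwise take $r=\min\{r_1,r_2\}$ and $\kappa=\min\{\lfloor n/2\rfloor,\lfloor r_1/r\rfloor\}$. Then $\min\{r_1/2,\ nr_2/3\}\le k\le r_1\le S$, and Lemma 4.1 completes the proof. □

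The numbers in these instances have $O(\log(1/\varepsilon))$ bits over a common denominator. Together with Corollary 3.1 and Lemma 2.1, this determines the trade-off.

**Corollary 4.1** *Consider the class in Theorem 4.1, with numbers of $O(\log(1/\varepsilon))$ bits over a common denominator. For a sufficiently large constant $C$, suppose that*

$$(n\log(N/\varepsilon))^C\le S\le N^{1/48}\qquad\text{and}\qquad N^{-n}\le\varepsilon\le S^{-C}.$$

*Then the optimal worst-case number of passes with $S$ bits of memory is $\Theta(\log(1/\varepsilon)/\log S)$.*

The construction also applies to ordinary linear programs.

**Corollary 4.2** *Let $n\ge10$, $S\ge\max\{100,n\log N\}$ and $N\ge S^{48}$. Consider linear programs with at most $n$ variables, at most $N$ constraints, and coefficients of $O(n\log N)$ bits. Solving them exactly with $S$ bits of memory requires $\Omega(n\log N/\log S)-1$ passes over the constraints, even with error probability $1/3$.*

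*Proof.* Take $\kappa=\lfloor n/10\rfloor$ and $r=r_2$ in the construction, so that $k\le S$. Introduce an epigraph variable for each worker and each of the $4\kappa$ rows. Minimizing $\Phi$ becomes a linear program with $10\kappa$ variables and at most $48\kappa U^2+4\kappa\le N$ constraints, each known to one worker. By (15), its solution reveals $v_k$. □

This matches the upper bound of [2] once $S$ exceeds a fixed polynomial in $n\log N$.

### 4.3 Random technology matrices and large dual polytopes

**Theorem 4.2** *There is an absolute constant $c_1>0$ with the following property. Let $S\ge\max\{100,n\}$ and $0<\varepsilon\le S^{-16}$. Every $S$-bit method needs at least*

$$c_1\min\Big\{\frac n{\log S},\ \Big(\frac{n\log^2(1/\varepsilon)}{\log S}\Big)^{1/3}\Big\}-2$$

*rounds on each of the following classes, with at most $n$ first-stage variables and $2S^6$ equiprobable scenarios:*

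*(a) one second-stage row, $W=q=1$, $h_i=0$, and random $T_i$ with entries in $\{0,\pm1\}$;*

*(b) random $h_i$, and deterministic $T$, $W$, $q$ with entries in $\{0,\pm1\}$, where $W$ has at most $3n+1$ rows and $n+1$ columns.*

*Proof.* Let $\gamma\in(0,1/2]$ and $b:=\lceil4\gamma^{-2}\ln V\rceil$. By Hoeffding's inequality and a union bound, there are vectors $\phi_0,\dots,\phi_{V-1}\in\{\pm1\}^b$ with $|\phi_u^{\mathsf T}\phi_{u'}|\le\gamma b$ for $u\ne u'$.

*Class (a).* The first-stage variables are $x_t\in[-1,1]^b$ and $s_t\in[-1,1]$ for $t=0,\dots,k$, together with $\zeta\in[-1,1]$. Write $P_t(u):=s_t+\phi_u^{\mathsf T}x_t$. With $N=(k+1)V$ scenarios, define

$$Nf:=-P_0(v_0)+\sum_{t=1}^k\sum_u\big(P_{t-1}(u)-P_t(F_t(u))\big)_++\sum_u\big(P_k(u)-(-1)^u\zeta\big)_+.$$

Each positive part is a scenario of type (a) known to one worker. Keeping only the terms along $v_0,\dots,v_k$ and telescoping gives

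$$Nf\ge-(-1)^{v_k}\zeta. \tag{16}$$

Put $a_t:=\big(\frac{1-\gamma}{1+\gamma}\big)^t$ and $\omega:=\frac12(1-\gamma)a_k\ge\frac14e^{-3\gamma k}$. Consider the feasible point

$$x_t=a_t\phi_{v_t}/b,\qquad s_t=\omega-a_t,\qquad\zeta=(-1)^{v_k}\omega.$$

There $P_t(v_t)=\omega$, and

$$\omega-(1+\gamma)a_t\le P_t(u)\le\omega-(1-\gamma)a_t\qquad\text{for }u\ne v_t.$$

The terms along the path vanish. For $u\ne v_{t-1}$,

$$P_{t-1}(u)\le\omega-(1-\gamma)a_{t-1}=\omega-(1+\gamma)a_t\le P_t(F_t(u)).$$

For $u\ne v_k$, we have $P_k(u)\le-\omega\le(-1)^u\zeta$. So all recourse terms vanish, and $f^*\le-\omega/N$. If $\varepsilon\Delta<\omega/N$, every $\varepsilon$-solution has a negative objective value. By (16), the sign of its component $\zeta$ then gives the parity of $v_k$.

*Class (b).* Let $x\in[-1,1]^{n'}$ collect all $n'=(k+1)(b+1)+1$ variables. Each recourse term above is $(g^{\mathsf T}x)_+$ for some $g\in\{0,\pm1\}^{n'}$. It equals the minimum of $y_0$ over $y\ge0$ subject to $y_0-\sum_{j\ge1}y_j\ge-n'$ and, for $j=1,\dots,n'$,

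$$y_j-x_j\ge1-2\cdot\mathbf 1[g_j\ne1],\qquad y_j+x_j\ge1-2\cdot\mathbf 1[g_j\ne-1],\qquad y_j\ge\mathbf 1[g_j=0].$$

Indeed, the least feasible $y_j$ is $1+g_jx_j$. Only the right-hand side depends on the scenario. The dual polytope is a pyramid over a product of $n'$ tetrahedra. It lies in the unit cube and has $4^{n'}+1$ vertices. In both classes, $\Delta\le6n'$.

*Choice of parameters.* Take $\gamma=\min\{1/2,\ \ln(1/\varepsilon)/(6k)\}$, so that $\omega\ge\sqrt\varepsilon/4$. Then

$$n'=O\big(k\log S\cdot\max\{1,\ k^2/\log^2(1/\varepsilon)\}\big).$$

Let $k$ be the integer part of $2c_1$ times the minimum in the statement. The case $k=0$ is trivial. For small $c_1$ we have $n'\le n\le S$, and hence $k<S$ and $N\le2S^6$. Finally,

$$\varepsilon\Delta N/\omega\le48S^7\sqrt\varepsilon\le48/S<1.$$

Lemma 4.1 now gives the result. □

The exponent $1/3$ also arises from nearly orthogonal vectors in Nemirovski's lower bound for parallel black-box optimization [15]. In Theorem 4.2 the scenarios are fully visible to their workers, and the messages are arbitrary.

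Take $\varepsilon=S^{-16}$, an accuracy that Corollary 3.1 reaches in a bounded number of passes whenever it applies. For $S=n^{O(1)}$, both classes require $\Omega((n\log n)^{1/3})$ rounds. In class (a) we have $|E|=2$, so a partition with $n+2$ clusters attains $f^*$ by the argument of [20, Theorem 2.1]. The existence of a small exact partition therefore does not imply that a few refinements suffice.

In class (b) one can take $J\le25^n$, and the number of rounds is unbounded whenever $\log S=o(n)$. Thus the polynomial dependence of the memory on $J$ cannot be replaced by $J^{o(1)}$.

## 5 Conclusions

With complete fixed recourse and a deterministic technology matrix, master problems of size polynomial in $J$ make the number of passes independent of the dimension. Scenario reduction locates a better solution, and aggregation turns it into valid multipliers for the next reduction. For simple recourse, in the range of Corollary 4.1, the optimal trade-off is

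$$\text{number of passes}\times\log(\text{memory})=\Theta(\log(1/\varepsilon)).$$

With a random technology matrix, no method with polynomial memory attains this rate.

These are complexity results, and we make no claim about practical running times. The parameter $J$ can be exponential in $m$, and a pass of Algorithm 1 solves several auxiliary linear programs per scenario. For random technology matrices we have not determined the optimal dependence on $n$. Whether $n^{1/3}$ passes suffice, up to logarithmic factors, is left open.
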